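\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{A short proof of the recall bounds for\\ self-stabilizing uncoupled dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncoupled players know only their own payoffs, and their dynamics self-stabilize if play settles on a pure Nash equilibrium from any starting state. Jaggard, Lutz, Schapira, and Wright, building on work of Hart and Mas-Colell, found the least recall with which randomized players can achieve this. Their answer covers all numbers of players and actions, both for arbitrary games and for games with unique best replies. We give a short, self-contained proof of the whole classification. The main step deletes a two-action player from a set of profiles that play cannot leave. The lower bounds come from two games, with no reductions between sizes. Separately, we show that two periods of recall always suffice for deterministic players, which disproves a conjecture of Jaggard et al.
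\end{abstract}

\section{Introduction}

When each player of a game knows only its own payoffs, finding a pure Nash equilibrium (PNE) is a problem in distributed computing. Dynamics that respect this restriction are called \emph{uncoupled}~\cite{HM03}. One would like them also to be \emph{self-stabilizing}~\cite{Dolev}, so that play settles on a PNE however it begins. Dynamics \emph{succeed} on a class of games if they do this in every game of the class that has a PNE. Players who remember all past play can simply try the action profiles in turn, so the question concerns players who see only the last few.
\begin{quotation}
\emph{For given numbers of players and actions, how many past profiles must uncoupled players see in order to succeed?}
\end{quotation}
Hart and Mas-Colell~\cite{HM06} showed that for randomized players two are always enough and one sometimes is not, even in \emph{generic} games, those with unique best replies. Jaggard, Lutz, Schapira, and Wright~\cite{JLSW} completed the answer. One profile is enough for all games exactly in the sizes $k$-by-$2$, and for generic games exactly in the sizes $k$-by-$\ell$ and $k$-by-$\ell$-by-$2$.

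\paragraph{Our results.}
Section~\ref{sec:stoch} proves this classification (Theorem~\ref{thm:main}) from the definitions. The hardest case is that of generic $k$-by-$\ell$-by-$2$ games. In~\cite{JLSW} it takes a counting lemma, a five-case analysis of dominant actions, and a simulation of an auxiliary $k\ell$-by-$2$ game, which is in turn handled by a four-case argument. We do not construct paths to equilibrium. We consider instead a \emph{trap}, a set of profiles that play cannot leave and that contains no PNE. Deleting the two-action player turns a trap into a trap of a smaller game (Lemma~\ref{lem:delete}), and a trap of a generic two-player game contains every profile (Lemma~\ref{lem:two}). These two facts give all three positive cases.

For the lower bounds, \cite{JLSW} combines four examples with a padding argument and two reductions between sizes. We use one game for two players, and for three or more players we change the payoffs of one other game at a single profile.

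Section~\ref{sec:det} is not needed for the classification. It shows that deterministic players need exactly two periods of recall to succeed on all games, whatever the size. The upper bound (Theorem~\ref{thm:det}) replaces both deterministic protocols of~\cite{JLSW} and disproves Conjecture~1 of that paper.

\paragraph{Related work.}
Several ingredients are due to Hart and Mas-Colell~\cite{HM06}: both randomized strategy mappings, the generic two-player theorem, and the idea of changing the opponents' payoffs in Lemma~\ref{lem:stay}. Our two games adapt their $3$-by-$3$ and $3$-by-$3$-by-$3$ examples and use the same invariants. The binary core of the second is Jordan's game~\cite{Jordan}. Lemma~\ref{lem:two} plays the role of~\cite[Lemma~10]{JLSW}, but has no hypothesis about dominant actions.

What we call moves are the edges of the \emph{satisficing graph} of Yongacoglu et al.~\cite{YHAPY}, who give a short argument for two-player games with a PNE that is strict for one player. Johnston, Savery, Scott, and Tarbush~\cite{JSST} revisit the generic lower bound and show that historyless dynamics nevertheless succeed on most generic games with many players. We know of no earlier treatment of the $k$-by-$\ell$-by-$2$ case other than that of Jaggard et al.

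\section{Preliminaries}

We use the model of~\cite{JLSW}.

\paragraph{Games.}
A \emph{profile space} is a product $A=A_1\times\dots\times A_n$, where $n\geq2$, $A_i=\{0,\dots,k_i-1\}$, and each $k_i\geq2$. We call the actions $0$ and $1$ \emph{bits}. A \emph{game} on $A$ is a tuple $U=(u_1,\dots,u_n)$ of utility functions $u_i:A\to\R$. A \emph{best reply} for player $i$ at $a\in A$ is an action that maximizes $u_i$ when the other coordinates of $a$ are held fixed. Player $i$ is \emph{best-replying} at $a$ if $a_i$ is such an action, and $a$ is a \emph{PNE} if all players are best-replying there. An action is \emph{weakly dominant} if it is a best reply at every profile. A game is \emph{generic} if each player has exactly one best reply at each profile. We write $\U(A)$ for the class of all games on $A$ and $\G(A)$ for the generic ones. In one proof we apply these terms to a one-player game.

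\paragraph{Dynamics.}
For $r\geq1$, a stationary \emph{$r$-recall strategy} for player $i$ assigns a probability distribution on $A_i$ to each \emph{state}, that is, to each list in $A^r$ of the last $r$ profiles. In each step the players draw their next actions from these distributions, simultaneously and independently. A \emph{strategy mapping} $f$ gives each player $i$ such a strategy $f_i^U$ in each game $U$. It is \emph{uncoupled} if $f_i^U$ depends only on $u_i$, \emph{historyless} if $r=1$, and \emph{deterministic} if all the distributions are point masses.

\paragraph{Convergence.}
A state is \emph{reachable} from another if finitely many steps lead to it with positive probability. It is \emph{absorbing} if it is followed by itself with probability one. The mapping $f$ \emph{self-stabilizes} on $U$ if from each state one can reach an absorbing state $(p,\dots,p)$ with $p$ a PNE. As there are finitely many states, play then converges to a PNE almost surely. The mapping \emph{succeeds} on a class if it self-stabilizes on each game in the class that has a PNE.

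\section{Stochastic uncoupled dynamics}\label{sec:stoch}

The following statement collects Theorems 1--5, 9, and 11 of~\cite{JLSW}, the first three of which come from~\cite{HM06}.

\begin{thm}[\cite{HM06,JLSW}]\label{thm:main}
Let $A$ be a profile space. The least $r$ for which some uncoupled $r$-recall strategy mapping succeeds
\begin{itemize}
\item on $\U(A)$ is $1$ if $n=2$ and some $k_i=2$, and is $2$ otherwise;
\item on $\G(A)$ is $1$ if $n=2$, or if $n=3$ and some $k_i=2$, and is $2$ otherwise.
\end{itemize}
\end{thm}

Theorem~\ref{thm:recall2} gives $r\leq2$. Theorems~\ref{thm:Upos}, \ref{thm:Uneg}, \ref{thm:Gpos}, and~\ref{thm:Gneg} then decide when $r=1$.

\begin{thm}[Hart and Mas-Colell~\cite{HM06}]\label{thm:recall2}
Some uncoupled $2$-recall strategy mapping succeeds on $\U(A)$.
\end{thm}
\begin{proof}
At state $(a,b)$, player $i$ repeats $b_i$ if $a=b$ and it is best-replying at $b$. Otherwise it plays uniformly at random. A state $(b,b)$ is absorbing if $b$ is a PNE, and if not it can be followed by a state with two different profiles. At such states everyone randomizes, so for any PNE $p$ the state $(p,p)$ is reachable in at most two more steps.
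\end{proof}

\begin{defn}
A \emph{move} leads from a profile $a$ to any profile $b$ such that $b_i=a_i$ for every player $i$ who is best-replying at $a$. A \emph{trap} is a nonempty set of profiles that is closed under moves and contains no PNE.
\end{defn}

Let $h$ be the uncoupled historyless mapping in which best-replying players repeat their actions and the others play uniformly at random. Its steps of positive probability are exactly the moves, and every PNE is absorbing. If no PNE is reachable from $a$, then the profiles reachable from $a$ form a trap. This proves the following.

\begin{obs}\label{obs:h}
If no game in a class has both a PNE and a trap, then $h$ succeeds on that class.
\end{obs}

Conversely, one suitable game with both rules out every historyless mapping.

\begin{lem}\label{lem:stay}
Let $\C$ be $\U(A)$ or $\G(A)$, and let $f$ be an uncoupled historyless mapping that succeeds on $\C$. Suppose that $U\in\C$ is generic or has no weakly dominant actions. Then every possible step of $f^U$ is a move. Consequently $U$ does not have both a PNE and a trap.
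\end{lem}
\begin{proof}
Let player $i$ be best-replying at $a$. Under either hypothesis, no action $c\neq a_i$ of player $i$ is weakly dominant. So for each such $c$ there is a profile $y^c$ at which $i$ plays $c$ and is not best-replying. Put $y^{a_i}=a$. Form a game $V$ by keeping $u_i$ and, when $i$ plays $c$, paying each player $j\neq i$ one for playing $y^c_j$ and zero for anything else. These players have unique best replies, so $V\in\C$. They are all best-replying exactly at the profiles $y^c$, so $a$ is the unique PNE of $V$ and must be absorbing under $f^V$. Since $f_i^U=f_i^V$, player $i$ also repeats $a_i$ at $a$ in $U$. Thus every step is a move, and play that starts in a trap never reaches a PNE.
\end{proof}

\subsection{Stochastic dynamics for $\U(A)$}

\begin{thm}\label{thm:Upos}
If $n=2$ and some $k_i=2$, then $h$ succeeds on $\U(A)$.
\end{thm}

The proof deletes the two-action player by means of the next lemma, which we will use again for three players. Write $U'$ for the game among players $1,\dots,n-1$ obtained by fixing the action of player $n$ at $1$.

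\begin{lem}\label{lem:delete}
Let $k_n=2$, and let $T$ be a trap of $U$. Suppose that players $1,\dots,n-1$ are best-replying at every $(x,0)\in T$. Then $T'=\{x:(x,1)\in T\}$ is a trap of $U'$.
\end{lem}
\begin{proof}
Since $T$ contains no PNE, player $n$ is not best-replying at any $(x,0)\in T$. It can therefore move from any such profile to $(x,1)$, so $T'$ is nonempty. Player $n$ is best-replying at every $(x,1)\in T$, since otherwise it could move to $(x,0)$ and would be best-replying there. Hence $T'$ contains no PNE of $U'$. Finally, $T'$ is closed, because a move of $U'$ is a move of $U$ in which player $n$ keeps playing $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Upos}]
Suppose that $U$ has a PNE $p$ and a trap $T$. Relabel so that $k_2=2$ and $p_2=0$. Player 1 is best-replying at every $(x,0)\in T$, since otherwise it could move to $p$. By Lemma~\ref{lem:delete}, the one-player game $U'$ has a trap. This is impossible, as a lone player can always move to a best reply. Observation~\ref{obs:h} finishes the proof.
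\end{proof}

\begin{thm}\label{thm:Uneg}
If $n\geq3$, or if $n=2$ and $k_1,k_2\geq3$, then no uncoupled historyless mapping succeeds on $\U(A)$.
\end{thm}

Every lower bound for $n\geq3$, generic or not, will come from the following game.

\begin{defn}
In the \emph{ring game} on $A$, each player is paid one for playing its \emph{target} and zero otherwise. Players $1,2,3$ sit in a directed ring. Each of them looks at the other two in ring order, and its target is the opposite of the first bit it sees, or $0$ if it sees no bit. The target of each player $i\geq4$ is $0$.
\end{defn}

No player's target depends on its own action, so the target is its unique best reply.

\begin{lem}\label{lem:ring}
The following set is a trap of the ring game:
\[R=\bigl\{a\in A:\ \{0,1\}\subseteq\{a_1,a_2,a_3\}\text{ and }a_i=0\text{ for all }i\geq4\bigr\}.\]
\end{lem}
\begin{proof}
Let $a\in R$, and read the bits around the ring, skipping any other action. Some $0$ is followed by a $1$, and some $1$ is followed by a $0$. So the ring has a best-replying player playing $0$ and another playing $1$. These two stay put in any move, as do the players $i\geq4$, so $R$ is closed. At a PNE the three ring players would play bits that alternate around the ring, which is impossible because three is odd.
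\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Uneg}]
The case $n\geq4$ is contained in Theorem~\ref{thm:Gneg} below. For $n=2,3$ it suffices, by Lemma~\ref{lem:stay}, to give a game with a PNE, a trap, and no weakly dominant actions.

For $n=2$, a player whose opponent is not playing a bit is paid one whatever it does. Against a bit $c$, player 1 is paid one for playing $c$, and player 2 is paid one for playing $1-c$. All other payoffs are zero. Then $(2,2)$ is a PNE. At each profile containing a bit, exactly one player is best-replying, and that player is playing a bit. These profiles therefore form a trap.

For $n=3$, take the ring game and set all payoffs at $p=(1,1,1)$ to one, making $p$ a PNE. The best payoff available to a player is still always one, so at every other profile the same players are best-replying as before. Since $p\notin R$, the set $R$ is still a trap.

In both games, each player has $0$ as its unique best reply at some profile and $1$ at another. (For $n=3$, let the other two play $0$ and $1$ in either order.) So no action is weakly dominant.
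\end{proof}

\subsection{Stochastic dynamics for $\G(A)$}

\begin{thm}\label{thm:Gpos}
If $n=2$, or if $n=3$ and some $k_i=2$, then $h$ succeeds on $\G(A)$.
\end{thm}

Deleting one of three players leaves two, so we first describe the traps of two-player games.

\begin{lem}\label{lem:two}
A trap $T$ of a generic two-player game contains every profile.
\end{lem}
\begin{proof}
Start anywhere in $T$, and let players $2$, $1$, $2$ in turn move to their best replies $y$, $x$, $y'$. All the profiles visited lie in $T$, and $y'\neq y$ because $(x,y)$ is not a PNE. After each turn of player 2, player 1 is not best-replying and can move to any action. So $(z,y),(z,y')\in T$ for every $z\in A_1$. By genericity, player 2 is not best-replying at one of these two profiles, and hence $\{z\}\times A_2\subseteq T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Gpos}]
By Observation~\ref{obs:h}, it suffices to show that a generic game $U$ cannot have both a PNE $p$ and a trap $T$. For $n=2$ this follows from Lemma~\ref{lem:two}. For $n=3$, suppose that it has both, and relabel so that $k_3=2$ and $p_3=0$.

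No profile in $T$ agrees with $p$ in two coordinates: it could not be $p$, so by genericity the remaining player could move to $p$. Hence each player $i\in\{1,2\}$ is best-replying at every $(x_1,x_2,0)\in T$, since otherwise it could switch to $p_i$ and produce such a profile. By Lemma~\ref{lem:delete}, $T'$ is a trap of the generic two-player game $U'$, and by Lemma~\ref{lem:two} it contains $(p_1,p_2)$. But then $(p_1,p_2,1)\in T$ agrees with $p$ in two coordinates.
\end{proof}

The remaining sizes are handled by the ring game.

\begin{thm}\label{thm:Gneg}
If $n\geq4$, or if $n=3$ and $k_1,k_2,k_3\geq3$, then no uncoupled historyless mapping succeeds on $\G(A)$.
\end{thm}
\begin{proof}
Let $p=(1,\dots,1)$ if $n\geq4$, and let $p=(2,2,2)$ if $n=3$. Take the ring game and set all payoffs at $p$ to two. The game remains generic, and $p$ is now a PNE. Every profile in $R$ differs from $p$ in at least two coordinates, so best replies on $R$ are unchanged and $R$ is still a trap. Now apply Lemma~\ref{lem:stay}.
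\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Deterministic uncoupled dynamics}\label{sec:det}

Jaggard et al.~\cite[Theorems 14 and 15]{JLSW} give a deterministic $3$-recall mapping for every size, and a $2$-recall mapping when every $k_i\geq4$. They conjecture that $2$-recall is insufficient for some size. We keep their plan of querying the profiles in a cyclic order, but let player 1 screen each candidate before the others answer. A rejection then comes either from player 1 alone or from the other players alone, which leaves enough unused states to announce the next candidate.

\begin{thm}\label{thm:det}
For every $A$, some deterministic uncoupled $2$-recall mapping succeeds on $\U(A)$.
\end{thm}
\begin{proof}
Number the joint actions of players $2,\dots,n$, so that $A=\Z_{k_1}\times\{1,\dots,m\}$. Let $\rho(x,y)=(x+1,y)$. Let $\theta$ exchange $(0,y)$ with $(1,y+1)$ for $1\leq y<m$ and fix all other profiles. Then $\theta$ is an involution that changes the first coordinate of each profile it does not fix. The permutation $\sigma=\theta\circ\rho$ is a single cycle, because the $m-1$ transpositions merge the $m$ cycles of $\rho$ one at a time.

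We divide the states $(a,b)$ into three types.
\begin{itemize}
\item \emph{Query}: $a=b$. Each player $i$ plays $b_i$ if it is best-replying at $b$, and $b_i+1\bmod k_i$ otherwise.
\item \emph{Screening of $b$}: either $a_1=b_1$ and $b=\sigma(a)$, or $a_1\neq b_1$ and $\theta(b)\in\{a,b\}$. Player 1 acts as in a query, and each other player $i$ plays $b_i$.
\item \emph{Move-on}: all other states. The players play $\rho(a)$ if $a_1=b_1$, and $\theta(b)$ if $a_1\neq b_1$.
\end{itemize}
The types are disjoint and do not depend on the game, so this mapping is uncoupled. It has the following property.
\begin{quote}
$(*)$ If $a_1\neq b_1$ and $a\neq\theta(b)$, then $(a,b)$ or the next state is a screening of $\theta(b)$.
\end{quote}
Indeed, $(a,b)$ is such a screening if $\theta(b)=b$. Otherwise the next state is $(b,\theta(b))$, which is one.

From any state, play reaches a screening or an absorbing PNE. A query that is not an absorbing PNE is followed by a state of another type. A move-on state with $a_1=b_1$ is followed by a state whose profiles differ in the first coordinate. To a move-on state with $a_1\neq b_1$ we can apply $(*)$.

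Now consider a screening of $b$. If $b$ is a PNE, the next state is $(b,b)$, which is absorbing. If not, we claim that play reaches a screening of $\sigma(b)=\theta(\rho(b))$. If player 1 is not best-replying at $b$, the next state is $(b,\rho(b))$, and $(*)$ applies because $b\neq\sigma(b)$. If player 1 is best-replying, the next two states are $(b,b)$ and $(b,c)$, where $c\neq b$ and $c_1=b_1$. When $c=\sigma(b)$, the state $(b,c)$ is the required screening. Otherwise it is followed by $(c,\rho(b))$, and $(*)$ applies again. This proves the claim. Since $\sigma$ is a single cycle, play is absorbed at a PNE whenever there is one.
\end{proof}

This is optimal by~\cite[Theorem~16]{JLSW}. For completeness we include a version of the argument given there.

\begin{thm}[Jaggard et al.~\cite{JLSW}]
Every deterministic uncoupled historyless mapping fails to succeed on $\U(A)$.
\end{thm}
\begin{proof}
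Suppose that one succeeds. By Theorem~\ref{thm:Uneg} we may take $n=2$ and $k_1=2$. In a generic game, a best-replying player repeats its action, by Lemma~\ref{lem:stay}. A player who is not best-replying must change its action. If it did not, we could make the opponent's current action its unique best reply everywhere, and play would be stuck outside equilibrium in a generic game with a PNE.

Pay player 2 one for matching player 1 and zero otherwise, and let $g(y)$ be its next action at $(0,y)$. Let the unique best reply of player 1 to $y$ be $1$ if $y\neq0$ and $g(y)=0$, and $0$ otherwise. Then $(0,0)$ is a PNE. A profile $(0,y)$ with $y\neq0$ is followed by a profile of the same form or by $(1,0)$, and $(1,0)$ is followed by a profile of that form. So from $(1,0)$ the players never match, and no PNE is reached.
\end{proof}

\section{Future Directions}

The results above give the least recall for randomized players on $\U(A)$ and $\G(A)$, and for deterministic players on $\U(A)$. They do not decide whether deterministic historyless players can succeed on generic $k$-by-$\ell$ games with $k,\ell\geq3$. Those games have no traps when they have a PNE, so a lower bound would need a different obstruction. It would also be interesting to know whether the mapping of Theorem~\ref{thm:det} can be adapted to players who do not act simultaneously.

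\begin{thebibliography}{9}

\bibitem{Dolev}
S.~Dolev.
\newblock \emph{Self-Stabilization}.
\newblock MIT Press, 2000.

\bibitem{HM03}
S.~Hart and A.~Mas-Colell.
\newblock Uncoupled dynamics do not lead to Nash equilibrium.
\newblock \emph{American Economic Review}, 93(5):1830--1836, 2003.

\bibitem{HM06}
S.~Hart and A.~Mas-Colell.
\newblock Stochastic uncoupled dynamics and Nash equilibrium.
\newblock \emph{Games and Economic Behavior}, 57(2):286--303, 2006.

\bibitem{JLSW}
A.~D. Jaggard, N.~Lutz, M.~Schapira, and R.~N. Wright.
\newblock Self-stabilizing uncoupled dynamics.
\newblock In \emph{Symposium on Algorithmic Game Theory (SAGT)}, 2014.
\newblock Statement numbers refer to arXiv:1403.5791.

\bibitem{JSST}
T.~Johnston, M.~Savery, A.~Scott, and B.~Tarbush.
\newblock Game connectivity and adaptive dynamics.
\newblock arXiv:2309.10609.

\bibitem{Jordan}
J.~S. Jordan.
\newblock Three problems in learning mixed-strategy Nash equilibria.
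\newblock \emph{Games and Economic Behavior}, 5(3):368--386, 1993.

\bibitem{YHAPY}
B.~Yongacoglu, G.~Hickey, G.~Arslan, L.~Pavel, and S.~Y\"uksel.
\newblock Satisficing paths to equilibrium, generalized weakly acyclic games, and learning.
\newblock arXiv:2403.18086.

\end{thebibliography}

\end{document}
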